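# On the Memory of Bounded Operators Satisfying the Zames–Falb Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khong and Su defined uncertainty classes of causal bounded operators by imposing the Zames–Falb inequalities for all shifts $\tau$ with $1/\beta<|\tau|<\beta$. This paper asks how much memory a time-invariant member of these classes can have, and gives four answers. Firstly, when $\beta=\infty$, every member with fading memory is a selection from a static monotone graph, and is static if it is continuous. Secondly, when $\beta$ is finite, the same holds for all members with memory length $\ell$ if and only if $\ell<\beta$. For members whose increments are dominated by a convolution kernel, the distance to a static monotone nonlinearity is at most four times the mass of the kernel on $[\beta/2,\infty)$. Thirdly, a forward complete real-analytic state-space system with a Hurwitz linearisation is static as soon as it satisfies the inequality for one positive shift. This is false for smooth systems. Lastly, an explicit analytic system with two states and permanent memory satisfies all the inequalities. The results are extended to finite slope restrictions and applied to robust feedback stability.

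## 1 Introduction

The Zames–Falb multipliers [9, 13] are a standard tool for proving the stability of a linear time-invariant (LTI) plant in feedback with a static monotone nonlinearity $\Delta$; see [2] for a survey. They rest on the inequalities

$$\int_0^\infty \big(x(t)-x(t+\tau)\big)(\Delta x)(t)\,dt\ \ge\ 0\qquad\forall x\in\mathcal L_2[0,\infty),\tag{1}$$

one for each shift $\tau$. In the framework of integral quadratic constraints [7], the stability proof uses these inequalities and makes no further use of the fact that $\Delta$ is static.

Khong and Su [6] accordingly took (1) as a definition. Their class $\mathbf\Delta_\beta$ consists of the causal, bounded, passive operators that satisfy (1) for $1/\beta<|\tau|<\beta$. Under a well-posedness assumption, their main theorem states that a suitable multiplier is sufficient for uniform stability over $\mathbf\Delta_\infty$, and necessary for uniform stability over $\mathbf\Delta_\beta$ with $\beta$ finite. They also identified two parts of $\mathbf\Delta_\infty$: its static time-invariant members are the monotone nonlinearities, and its LTI members are the nonnegative constants. The classes are meant to describe nonlinear dynamic uncertainty, but no member with memory is exhibited in [6]. This suggests the question studied here: *what kinds of memory are compatible with (1)?*

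The closest earlier results, apart from those two, concern discrete time. Su, Seiler, Carrasco and Khong [11] showed that the time-varying multipliers of Willems and Brockett [12] characterise the input-output pairs of monotone nonlinearities up to closure. Such multipliers can interchange two individual samples, which shifts cannot do. Indeed, (1) holds for every noncausal filter with a nonnegative frequency response, so the question cannot be decided one input-output pair at a time. Kharitenko and Scherer [5] proved that the multiplier test is exact for vector-valued static nonlinearities of unrestricted dimension. Kharitenko [4] recently showed that it is conservative for scalar ones. Neither work considers uncertainty with memory.

We answer the question for time-invariant operators. Members of $\mathbf\Delta_\infty$ with fading memory are static, except possibly for the choice of output at a jump of their graph (Theorem 5). Thus, among continuous time-invariant operators with fading memory, (1) characterises the static monotone nonlinearities. For finite $\beta$, the inequalities exclude memory shorter than $\beta$ in the same sense, and this threshold is exact (Theorem 7). Theorem 8 is a quantitative counterpart for operators with a memory kernel. For forward complete analytic state-space systems with a Hurwitz linearisation, a single positive shift excludes all memory (Theorem 9). Nevertheless $\mathbf\Delta_\infty$ does contain a system with memory (Theorem 11):

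$$\dot w=-wx^2,\qquad \dot v=w(1-\cos x),\qquad y=x+\tfrac1{30}(2vx+w\sin x),$$

with $w(0)=1$ and $v(0)=0$.

The rigidity proofs have a common plan. Suitable test inputs turn (1) into cyclic monotonicity, Rockafellar's theorem [10] supplies a potential, and causality restricts the form of that potential. The last step is a nonlinear version of the classical fact that a causal self-adjoint linear operator is memoryless. Rockafellar's theorem is used in [5] to construct nonlinearities, and in [3] to obtain storage functions from Hankel operators. The widely separated pulses in the proof of Theorem 5 are borrowed from the S-procedure of Megretski and Treil [8].

After the preliminaries, Section 2 develops the potentials. Section 3 contains the main results, Section 4 treats slope restrictions and feedback stability, and Section 5 concludes.

### Notation and Preliminaries

Signals are real and scalar, and pointwise relations between them hold almost everywhere. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $\mathcal L_2$ inner product and norm, $P_T$ for truncation at time $T$, and $(S_\tau x)(t)=x(t-\tau)$. Signals on a subinterval of $\mathbb R$ are extended by zero.

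Unless stated otherwise, an *operator* is a map $\Delta$ on $\mathcal L_{2e}[0,\infty)$ that is causal, bounded and time-invariant. Bounded means $\|\Delta x\|\le\|\Delta\|\|x\|$ on $\mathcal L_2[0,\infty)$, and time-invariant means $\Delta S_t=S_t\Delta$ for $t\ge0$. Continuity is not assumed. By time invariance, $\Delta$ acts on every locally square integrable signal whose support is bounded below.

We say that $\Delta$ satisfies $\mathrm{ZF}(\tau)$ if (1) holds, that is, $\langle x-S_{-\tau}x,\Delta x\rangle\ge0$. For $\beta\in(1,\infty]$, an operator belongs to $\mathbf\Delta_\beta$ if $\langle x,\Delta x\rangle\ge0$ for all $x\in\mathcal L_2[0,\infty)$ and $\mathrm{ZF}(\tau)$ holds for $1/\beta<|\tau|<\beta$. It belongs to the subclass $\bar{\mathbf\Delta}_\beta$ of [6] if, for the same $x$ and $\tau$,

$$\langle x-\sigma S_{-\tau}x,\Delta x\rangle\ge0,\qquad\sigma=\pm1 .$$

Adding the two cases gives passivity. We often use the identity

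$$\langle x-\sigma S_{-\tau}x,x\rangle=\tfrac12\|x-\sigma S_\tau x\|^2.\tag{2}$$

**Definition 1.** An operator $\Delta$ is *essentially static* if there is a convex function $f:\mathbb R\to\mathbb R$, with $0\le f(c)\le Cc^2$ for some $C$, such that $(\Delta x)(t)\in\partial f(x(t))$ for every input $x$.

The past can then influence the output only while the input sits at one of the countably many jumps of the monotone graph $\partial f$. If $\Delta$ is continuous on $\mathcal L_2$, the inputs $(c\pm\epsilon)1_{[0,1]}$ show that there are no jumps. In that case $\Delta$ is the static monotone nonlinearity $f'$.

**Definition 2.** Let $\Delta$ be an operator.

(a) It has *fading memory* if the following holds for all $L,R>0$ and $u\in\mathcal L_2[0,L]$. As $T\to\infty$, $\Delta(p+u)\to\Delta u$ in $\mathcal L_2[0,L]$, uniformly over compactly supported $p$ that vanish on $[-T,\infty)$ and satisfy $\|p\|\le R$.

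(b) It has *memory $\ell$* if inputs that agree on $[t_1-\ell,t_2]$ produce outputs that agree on $[t_1,t_2]$.

(c) It has *memory kernel $m$*, where $m$ is a finite nonnegative measure on $[0,\infty)$, if for all inputs $x,x'$,

$$|\Delta x-\Delta x'|(t)\le\int|x-x'|(t-s)\,m(ds).\tag{3}$$

If (3) is required only for $\|x\|_\infty,\|x'\|_\infty<R$, we speak of a kernel *at amplitude $R$*.

Property (a) is an $\mathcal L_2$ variant of the notion of Boyd and Chua [1]. It asks only that an input of bounded energy be forgotten after a long silence. Both (b) and (c) imply (a).

## 2 Potentials for causal operators

This section shows how $\mathrm{ZF}(\tau)$ produces a potential, and what a potential implies.

**Lemma 1.** *Let $K\ni0$ be a convex subset of a real Hilbert space $H$. Let $A:K\to H$ satisfy $A0=0$ and*

$$\sum_{k=1}^n\langle u_k-u_{k+1},Au_k\rangle\ge0\quad\text{for all }n\text{ and }u_1,\dots,u_n\in K,\ \ u_{n+1}:=0.\tag{4}$$

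*Then there is a convex $F:K\to\mathbb R$ with $F(0)=0$ such that, whenever $z,z+u\in K$,*

$$F(z+u)-F(z)\ge\langle u,Az\rangle,\tag{5}$$

$$F(z+u)-F(z)=\int_0^1\langle u,A(z+\lambda u)\rangle\,d\lambda.\tag{6}$$

*If $K=H$ and $\|Au\|\le C\|u\|$, then $0\le F(u)\le C\|u\|^2$ and $F$ is continuous.*

*Proof.* Apply (4) to $N$ consecutive copies of the list $u_1,\dots,u_n$, divide by $N$, and let $N\to\infty$. This gives (4) with $u_{n+1}=u_1$, so $A$ is cyclically monotone. By Rockafellar's theorem [10, Theorem 1], a cyclically monotone map is contained in the subdifferential of a proper convex function. That function is finite on $K$, and subtracting its value at $0$ gives $F$ and (5).

The convex function $\lambda\mapsto F(z+\lambda u)$ has the subgradient $\langle u,A(z+\lambda u)\rangle$ at each $\lambda\in[0,1]$, which gives (6). Finally, (5) yields $0\le F(u)\le\langle u,Au\rangle$, and a locally bounded convex function on $H$ is continuous. ∎

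Any $F$ satisfying (6), convex or not, is called a *potential* of $A$.

**Lemma 2.** *Let $H=\mathcal L_2(I)$, where $I$ is a compact interval or a circle. Let $A$ and $F$ be as in the last sentence of Lemma 1. Suppose that $F(\sum c_i1_{I_i})=\sum F(c_i1_{I_i})$ for finitely many disjoint intervals $I_i$, and that $F(c1_J)$ depends only on $c$ and the length of the interval $J$. Then there is a convex $f$ with $0\le f(c)\le Cc^2$ such that $F(u)=\int_I f(u(t))\,dt$ and $(Au)(t)\in\partial f(u(t))$.*

*Proof.* The value $F(c1_J)$ is an additive continuous function of the length $|J|$, so it equals $|J|f(c)$. The function $f$ inherits convexity and the bounds from $F$. The functionals $F$ and $\int f(u)$ are continuous on $H$ and agree on step functions, so they coincide.

Apply (5) to the perturbation that replaces $u$ by a constant $c$ on a measurable set $B$. This gives $\int_B[f(c)-f(u)-(c-u)Au]\,dt\ge0$. Hence the integrand is nonnegative almost everywhere, simultaneously for all rational $c$, and therefore for all $c$. ∎

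Now suppose that $\Delta$ has either finite memory or a memory kernel at some amplitude $R\in(0,\infty]$. Then $\Delta x:=\lim_{t_0\to-\infty}\Delta(x1_{[t_0,\infty)})$ extends $\Delta$ to two-sided signals. In the first case these are all locally square integrable signals. In the second they are the signals with $\|x\|_\infty<R$, and (3) persists.

The extension commutes with shifts. Let $K_T$ be the set of $T$-periodic signals in its domain, regarded as a subset of $\mathcal L_2(\mathbb R/T\mathbb Z)$. Let $\Delta_T$ be the restriction to $K_T$, that is, the periodic steady-state map. The response to a constant $c$ is a constant $\phi(c)$, and we call $\phi$ the *characteristic* of $\Delta$.

**Lemma 3.** *In either case, $\mathrm{ZF}(T)$ with $T>0$ implies that $\Delta_T$ satisfies (4) on $K_T$.*

*Proof.* Given $Z_1,\dots,Z_n\in K_T$ and $Z_{n+1}=0$, let $x=Z_k$ on $[(k-1)NT,kNT)$ and $x=0$ after $nNT$. For $t\ge0$, the difference $x(t)-x(t+T)$ vanishes except in the last period of each of these $n$ intervals, where it equals $Z_k-Z_{k+1}$.

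In the first case, $\Delta x=\Delta_TZ_k$ on that period once $N$ is large. In the second, the two differ there by at most $2\max_j\|Z_j\|_\infty\, m[(N-1)T,\infty)$. Letting $N\to\infty$ in (1) gives (4). ∎

For periodic signals, a potential interchanges the lags $s$ and $T-s$. Dependence on the recent past is therefore controlled by dependence on the remote past.

**Lemma 4.** *Let $\Delta$ have memory kernel $m$ at amplitude $R$, and let $\Delta_T$ have a potential. Then every $x\in\mathcal L_2[0,\infty)$ with $\|x\|_\infty<R$ satisfies*

$$\|\Delta x-\phi(x)\|\le4\,m[T/2,\infty)\,\|x\| .$$

*Proof.* Let $Z,Z+V\in K_T$, let $U$ be bounded and $T$-periodic, and let $\epsilon>0$ be small. By (6) and (3),

$$\begin{aligned}&F(Z+V+\epsilon U)-F(Z+V)-F(Z+\epsilon U)+F(Z)\\&\quad=\int_0^1\langle V,\Delta_T(Z+\lambda V+\epsilon U)-\Delta_T(Z+\lambda V)\rangle\,d\lambda\le\epsilon\langle|V|,m*|U|\rangle .\end{aligned}$$

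Divided by $\epsilon$, the left side tends to $\langle U,\Delta_T(Z+V)-\Delta_TZ\rangle$, again by (6) and (3). As $U$ is arbitrary, we obtain the time-reversed bound

$$|\Delta_T(Z+V)-\Delta_TZ|(t)\le\int|V(t+s)|\,m(ds).\tag{7}$$

By density and (3), it suffices to treat compactly supported dyadic step functions $x$. Refine the grid to mesh $\eta<T/2$, and fix a cell $J=(t_0-\eta,t_0)$ on which $x=c$. Let $V$ be the $T$-periodic signal equal to $x-c$ on $(t_0-T/2,t_0)$ and to $0$ on $(t_0,t_0+T/2)$.

The signals $x$ and $c+V$ agree on $(t_0-T/2,t_0)$, and $V$ vanishes on $(t_0-\eta,t_0+T/2)$. Compare $\Delta x$ with $\Delta(c+V)$ by (3), and $\Delta(c+V)$ with $\phi(c)$ by (7). For $t\in J$ this gives

$$|(\Delta x)(t)-\phi(c)|\le\int_{s>T/2-\eta}\big(|x(t-s)-c|+|V(t-s)|+|V(t+s)|\big)\,m(ds).$$

Put $r(s)=\operatorname{dist}(s,T\mathbb Z)\in[0,T/2]$. The two values $V(t\pm s)$ are the values $V(t\pm r(s))$ in some order. Moreover $V(t+r(s))=0$, and $V(t-r(s))$ is either $x(t-r(s))-c$ or $0$. Since $c=x(t)$, it follows that on every cell

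$$|\Delta x-\phi(x)|(t)\le\int_{s>T/2-\eta}\big(|x(t-s)-x(t)|+|x(t-r(s))-x(t)|\big)\,m(ds).$$

Apply Minkowski's inequality and let $\eta\to0$. ∎

In the kernel case, Lemmas 3 and 4 involve only inputs of amplitude less than $R$. They therefore apply to systems defined only for such inputs.

## 3 Memory in the Zames–Falb classes

### 3.1 Uncertainty with fading memory

**Theorem 5.** *A time-invariant operator with fading memory belongs to $\mathbf\Delta_\infty$ if and only if it is essentially static. It is already essentially static if it satisfies $\mathrm{ZF}(\tau)$ along some sequence $\tau\to+\infty$.*

*Proof.* "⇐" Let $y=\Delta x$. The subgradient inequality gives $xy\ge f(x)\ge0$ and
$$(x(t)-x(t+\tau))y(t)\ge f(x(t))-f(x(t+\tau)).$$
Integrate both over $\mathbb R$.

"⇒" Fix $L\ge1$ and let $A=P_L\Delta$ on $H=\mathcal L_2[0,L]$. Given $u_1,\dots,u_n\in H$ and $\tau>L$, take $x=\sum_{k=1}^nS_{k\tau}u_k$. With $u_{n+1}=0$, causality and time invariance turn (1) into

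$$\sum_{k=1}^n\langle u_k-u_{k+1},\Delta(p_k+u_k)\rangle\ge0,\qquad p_k=\sum_{j<k}S_{(j-k)\tau}u_j .$$

Each $p_k$ vanishes after time $L-\tau$, and its norm does not depend on $\tau$. Letting $\tau\to\infty$ along the sequence, fading memory yields (4). Let $F$ be given by Lemma 1.

Suppose that $u'$ is supported before some time $t$ and $u''$ after $t$. By (6) and causality,

$$F(u'+u'')-F(u'')=\int_0^1\langle u',A(\lambda u'+u'')\rangle\,d\lambda=\int_0^1\langle u',A(\lambda u')\rangle\,d\lambda=F(u').$$

By (6) and time invariance, $F(c1_J)$ depends only on $c$ and $|J|$. Lemma 2 now gives $(\Delta x)(t)\in\partial f(x(t))$ on $[0,L]$. By (6), $f(c)=F(c1_{[0,1]})$ does not depend on $L$, and the claim follows. ∎

For continuous time-invariant uncertainty with fading memory, the sufficiency theorem of [6] over $\mathbf\Delta_\infty$ therefore covers only static monotone nonlinearities, as the classical theorem does.

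### 3.2 Uncertainty with finite memory

When $\beta$ is finite, the pulses cannot be separated indefinitely, and we use periodic signals instead. The reflections of the lag that belong to two different periods compose to a translation, which is incompatible with finite memory.

**Lemma 6.** *An operator with memory $\ell$ that satisfies $\mathrm{ZF}(\tau)$ and $\mathrm{ZF}(\tau')$ for some $\ell<\tau<\tau'$ is essentially static.*

*Proof.* Let $T\in\{\tau,\tau'\}$. One period of the output is determined by two periods of the input, so $\|\Delta_TZ\|\le\sqrt2\|\Delta\|\|Z\|$. By Lemmas 1 and 3, $\Delta_T$ has a continuous convex potential $F_T$. It is invariant under rotations of the circle by (6). Consider

$$\begin{aligned}M_T(Z;U,V)&:=F_T(Z+U+V)-F_T(Z+U)-F_T(Z+V)+F_T(Z)\\&=\int_0^1\langle U,\Delta_T(Z+V+\lambda U)-\Delta_T(Z+\lambda U)\rangle\,d\lambda.\end{aligned}\tag{8}$$

Call a lag $s\in(0,T)$ *$T$-idle* if there is $\eta>0$ such that $M_T(Z;U,V)=0$ for all $Z$, all $U$ supported within $\eta$ of $0$, and all $V$ supported within $\eta$ of $-s$, modulo $T$. Otherwise call it *$T$-active*. For such $U$, the integral in (8) depends only on the restrictions of the signals to $I_\eta=[-\ell-\eta,\eta]$. We have three facts.

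1. The lag $s$ is $T$-active if and only if $T-s$ is. This follows from the symmetry of $M_T$ in $U,V$ and from rotation invariance.
2. Every $T$-active lag satisfies $s\le\ell$. Otherwise $V$ vanishes on $I_\eta$ for small $\eta$.
3. A lag $s\in(0,\ell]$ is $\tau$-active if and only if it is $\tau'$-active. To see this, take $2\eta<\tau-\ell$. For either period, $Z$ is arbitrary on $I_\eta$, and the only copies of the two supporting arcs that meet $I_\eta$ are those centred at $0$ and $-s$. So (8) takes the same set of values for both periods.

Suppose that $s$ is $\tau$-active. By these facts, $\tau-s$ is $\tau$-active and hence $\tau'$-active. Then $s+\tau'-\tau$ is $\tau'$-active and hence $\tau$-active. Iterating gives $s+k(\tau'-\tau)\le\ell$ for every $k$, which is absurd. Thus every lag is $\tau$-idle.

Let $U$ and $V$ have disjoint closed supports. By rotation invariance and compactness, they can be split into finitely many pieces $U_i,V_j$ on short arcs such that $M_\tau(\,\cdot\,;U_i,V_j)=0$ for all $i,j$. Telescoping expresses $M_\tau(Z;U,V)$ as a sum of such terms, so $F_\tau(U+V)=F_\tau(U)+F_\tau(V)$. By continuity, $F_\tau$ is also additive over adjacent intervals.

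Lemma 2 gives $\Delta_\tau Z\in\partial f(Z)$ pointwise. Any input agrees on $[t-\tau,t]$ with a $\tau$-periodic signal, so $\Delta x\in\partial f(x)$ on $[t-\tau+\ell,t]$. As $t$ is arbitrary, $\Delta$ is essentially static. ∎

For the examples we use the quantity

$$D_\tau(x):=\big\||x|-S_\tau|x|\big\|\le\|x-\sigma S_{\pm\tau}x\|,\qquad\sigma=\pm1 .$$

By (2) and the Cauchy–Schwarz inequality, if an operator $\Gamma$ satisfies

$$\|\Gamma x\|\le C\,D_\tau(x)\qquad\text{for all }x\in\mathcal L_2[0,\infty),\ 1/\beta<\tau<\beta,\tag{9}$$

then $1+\Gamma/(2C)\in\bar{\mathbf\Delta}_\beta$.

**Theorem 7.** *Let $1<\beta<\infty$. All time-invariant members of $\mathbf\Delta_\beta$ with memory $\ell$ are essentially static if and only if $\ell<\beta$. For $\ell=\beta$ there is a counterexample that lies in $\bar{\mathbf\Delta}_\beta$ and is Lipschitz on $\mathcal L_2$.*

*Proof.* "⇐" Apply Lemma 6 with $\max(\ell,1/\beta)<\tau<\tau'<\beta$.

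"⇒" It suffices to give the counterexample. Define

$$(\Gamma_1x)(t)=\inf_{1/\beta<\tau<\beta}\ \frac1{\beta-\tau}\int_{t-\beta+\tau}^t\big||x(s)|-|x(s-\tau)|\big|\,ds .$$

This is an infimum of continuous functions of $t$, so it is measurable. It is time-invariant and depends only on the input on $[t-\beta,t]$. Moving averages do not increase the $\mathcal L_2$ norm, so (9) holds with $C=1$. Hence $\Delta=1+\Gamma_1/2\in\bar{\mathbf\Delta}_\beta$.

Let $\mathcal M$ be the uncentred Hardy–Littlewood maximal operator. Then
$$|\Gamma_1x-\Gamma_1x'|\le(1+S_\beta)\mathcal M(x-x').$$
Since $\mathcal M$ is bounded on $\mathcal L_2$, the operator $\Delta$ is Lipschitz.

For a constant input $c$, the output equals $c$ after time $\beta$. If $\Delta$ were essentially static, it would therefore be the identity. However, for $x(t)=t$ we have $(\Gamma_1x)(t)=1/\beta$ when $t>\beta$. ∎

If the memory is infinite but small at long lags, the operator is close to static.

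**Theorem 8.** *Let the time-invariant operator $\Delta$ have memory kernel $m$ and satisfy $\mathrm{ZF}(\tau)$ for one $\tau>0$. Then its characteristic $\phi$ is nondecreasing, and*

$$\|\Delta-\phi\|\le4\,m[\tau/2,\infty).$$

*In particular, if $\Delta\in\mathbf\Delta_\beta$ with $\beta<\infty$, then $\|\Delta-\phi\|\le4\,m[\beta/2,\infty)$.*

*Proof.* By Lemmas 1 and 3, $\Delta_\tau$ has a convex potential. Applying (5) to pairs of constants shows that $\phi$ is nondecreasing. Lemma 4 gives the estimate for bounded inputs, and (3) extends it to $\mathcal L_2$. For the last claim, let $\tau\uparrow\beta$. ∎

**Remark.** For a single shift, $\tau/2$ cannot be replaced by a larger number. The operator $1+\frac12S_{\tau/2}$ is not static and has a kernel supported in $[0,\tau/2]$. It satisfies $\mathrm{ZF}(\tau)$ by Plancherel's theorem, because with $\theta=\omega\tau/2$,
$$1-\cos2\theta+\tfrac12(\cos\theta-\cos3\theta)=2\sin^2\theta\,(1+\cos\theta)\ge0 .$$

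### 3.3 State-space uncertainty

Consider the system

$$\dot\xi=g(\xi,x),\qquad y=h(\xi,x),\qquad\xi(0)=0\in\mathbb R^n,\tag{10}$$

with $g(0,0)=0$ and $h(0,0)=0$. Call it *forward complete* if the solution exists for all time for every bounded input.

**Theorem 9.** *Let $g$ and $h$ be real analytic on $\mathbb R^{n+1}$, let $\partial_\xi g(0,0)$ be Hurwitz, and let (10) be forward complete. Suppose that (1) holds for one $\tau>0$ and all bounded compactly supported inputs. Then $y(t)=h(0,x(t))$ for every bounded input, and $h(0,\cdot)$ is nondecreasing.*

*Proof.* Write $y=\Delta x$. The inequality gives a potential at the periods $\tau/k$, and we use analytic continuation to obtain one at every period.

*Step 1: a kernel at small amplitude.* After a linear change of state, there are $\alpha,r_0,R>0$ such that
$$\partial_\xi g+\partial_\xi g^T\le-2\alpha I,\qquad |g(0,c)|<\alpha r_0$$
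for $\xi$ in the closed ball $B$ of radius $r_0$ and for $|c|\le R$. The vector field then points strictly into $B$ on its boundary. For inputs of amplitude less than $R$, two solutions in $B$ satisfy
$$\tfrac{d}{dt}|\xi-\xi'|\le-\alpha|\xi-\xi'|+C|x-x'|.$$
Hence $\Delta$ has, at amplitude $R$, a memory kernel consisting of an atom at $0$ and an exponentially decaying density.

*Step 2: analytic dependence on the period.* Let $Z$ be $1$-periodic with $\|Z\|_\infty<R$. For $T\ge0$ and $\zeta\in B$, solve $d\xi/d\theta=Tg(\xi,Z(\theta))$ with $\xi(0)=\zeta$, and put

$$\Psi(T,\zeta,Z)=\int_0^1g(\xi(\theta),Z(\theta))\,d\theta,\qquad\text{so that}\quad\xi(1)=\zeta+T\Psi .$$

For each $T\ge0$, the map $\Psi(T,\cdot,Z)$ has exactly one zero in $B$. This zero is interior, and $\partial_\zeta\Psi$ is invertible there. For $T>0$ this holds because $\zeta\mapsto\xi(1)$ is a strict contraction of $B$ into its interior. For $T=0$ it holds because $\Psi$ points strictly inwards and its Jacobian has a negative definite symmetric part.

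Let $Y_T(Z)=h(\xi,Z)$ along the solution starting at this zero. For $T>0$, the map $Y_T$ is $\Delta_T$ with time rescaled by $T$.

Fix bounded $1$-periodic signals $U,V$, and replace $Z$ by $Z+\lambda_1U+\lambda_2V$ with $\lambda_1,\lambda_2$ small. Solutions of the differential equation depend analytically on $(T,\zeta,\lambda_1,\lambda_2)$. By the analytic implicit function theorem and uniqueness of the zero,

$$\Omega(T):=\frac{d}{d\lambda}\Big|_{\lambda=0}\Big(\langle U,Y_T(Z+\lambda V)\rangle-\langle V,Y_T(Z+\lambda U)\rangle\Big)$$

is analytic on an open interval containing $[0,\infty)$, including the endpoint $0$.

*Step 3: a potential at every period.* By Lemmas 1 and 3, $\Delta_\tau$ has a potential. A signal of period $\tau/k$ also has period $\tau$, so $Y_{\tau/k}$ has a potential for every positive integer $k$. Equality of mixed derivatives gives $\Omega(\tau/k)=0$. These zeros accumulate at $0$, so $\Omega\equiv0$ for all $Z,U,V$.

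For each $T>0$, the one-form $\langle dZ,\Delta_TZ\rangle$ is thus closed on every planar section of the convex set $K_T$. Define $F(Z)=\int_0^1\langle Z,\Delta_T(\lambda Z)\rangle\,d\lambda$. Green's theorem on the triangle with vertices $0$, $Z$ and $Z+U$ shows that $F$ is a potential of $\Delta_T$.

*Step 4: arbitrary amplitudes.* Letting $T\to\infty$ in Lemma 4 and using causality, we get $\Delta x=\phi(x)$ whenever $\|x\|_\infty<R$. Taking a constant input and $t\downarrow0$ gives $\phi(c)=h(0,c)$.

Now let $x$ be any bounded input, and let $\xi_\lambda$ be the state under $\lambda x$. For almost every $t$, the function
$$\lambda\mapsto h(\xi_\lambda(t),\lambda x(t))-h(0,\lambda x(t))$$
is analytic on $\mathbb R$ and vanishes at all small rational $\lambda$. It therefore vanishes at $\lambda=1$.

Finally, $h(0,\cdot)$ has a memory kernel at every finite amplitude. Lemma 3 and (5), applied to constants, show that it is nondecreasing. ∎

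Analyticity cannot be weakened to smoothness.

**Proposition 10.** *For every $\beta\in(1,\infty)$, the class $\bar{\mathbf\Delta}_\beta$ contains a system (10) with two states, smooth $g$ and $h$, a Hurwitz linearisation and fading memory, which is not essentially static.*

*Proof.* Let $\alpha=1/(2\beta)$ and $u=\sqrt{1+x^2}-1$. Let $\chi(r)=re^{-1/r}$ for $r>0$ and $\chi(r)=0$ otherwise. Define

$$\dot\xi_1=\alpha(u-\xi_1),\qquad\dot\xi_2=2\alpha(u-\xi_2),\qquad\Gamma_2x=\chi(\xi_1-2\xi_2).$$

Both nonlinearities are globally Lipschitz, so $\Gamma_2$ has a memory kernel. We have $\xi_1-2\xi_2=k*u$, where $k(t)=\alpha e^{-\alpha t}-4\alpha e^{-2\alpha t}$ for $t\ge0$. For $1/\beta<\tau<\beta$ and $0\le t<\tau$,

$$\sum_{j\ge0}k(t+j\tau)=\frac{\alpha e^{-\alpha t}}{1-e^{-\alpha\tau}}\Big(1-\frac{4e^{-\alpha t}}{1+e^{-\alpha\tau}}\Big)\le0,$$

because $e^{-\alpha t}>1/2$.

Put $k_\tau(t)=-\sum_{j\ge1}k(t+j\tau)$ for $t\ge0$. Then $k\le k_\tau-S_\tau k_\tau$, with equality for $t\ge\tau$. Also $\|k_\tau\|_1\le C:=\beta\int_0^\infty t|k(t)|\,dt$. Since $u\ge0$,
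$$0\le\Gamma_2x\le|k_\tau|*|u-S_\tau u|.$$
As $u$ is a $1$-Lipschitz function of $|x|$, (9) follows, and $1+\Gamma_2/(2C)\in\bar{\mathbf\Delta}_\beta$.

After a nonzero input pulse, $\xi_1$ eventually exceeds $2\xi_2$. The output is then nonzero while the input is zero. This is impossible for an essentially static operator, since $\partial f(0)=\{0\}$. ∎

### 3.4 Uncertainty with permanent memory

The next result shows that neither fading memory in Theorem 5 nor the Hurwitz condition in Theorem 9 can be dropped. The system keeps changing its instantaneous potential $\Phi_t$, but in such a way that $\partial_t\Phi_t$ vanishes at the current value of the input.

**Theorem 11.** *Define $\Gamma_3x=2vx+w\sin x$, where*

$$\dot w=-wx^2,\qquad\dot v=w(1-\cos x),\qquad w(0)=1,\quad v(0)=0 .$$

*Then $1+\Gamma_3/30$ is a time-invariant member of $\bar{\mathbf\Delta}_\infty$ that is not essentially static.*

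*Proof.* The state does not move under zero input, so the system is time-invariant. Set $w=1$ and $v=0$ for $t<0$. Write
$$p=x^2,\qquad\psi=1-\cos x\le p/2,\qquad E(t)=\int_{-\infty}^tp(s)\,ds .$$
Then $w=e^{-E}$ and $0\le\dot v\le-\dot w/2$, so $2v+w\le1$.

The even function $\Phi_t(c)=v(t)c^2+w(t)(1-\cos c)$ therefore satisfies $|\Phi_t''|\le1$, and $(\Gamma_3x)(t)=\Phi_t'(x(t))$. In particular $|\Gamma_3x|\le|x|$.

Fix $x\in\mathcal L_2[0,\infty)$ and $\tau>0$. Put
$$d=|x|-S_\tau|x|,\qquad D=\|d\|,\qquad W=E-S_\tau E,\qquad W_+=S_{-\tau}W .$$
Integrating the identity

$$p-S_\tau p=d\,(2S_\tau|x|+d)\tag{11}$$

up to time $t+\tau$ gives $W_+\le2D\sqrt E+D^2$. Treating $D\le1$ and $D\ge1$ separately, we find $\min(W_+,W_+^2)\le D^2(1+2\sqrt E)^2$. Consequently

$$\Lambda:=\int pw\min(W_+,W_+^2)\,dt\le D^2\int_0^\infty e^{-E}(1+2\sqrt E)^2\,dE=(5+2\sqrt\pi)D^2\le9D^2 .$$

Let $\rho=S_\tau w-w$, so that $0\le\rho\le(S_\tau w)\min(1,W)$. Since $\min(1,W^2)\le\min(W,W^2)$, a shift of the integration variable gives

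$$\int\rho^2S_\tau p\,dt\le\int S_\tau(pw)\min(1,W^2)\,dt\le\Lambda.\tag{12}$$

Now consider

$$Q_\pm:=\int\big[\Phi_t(x(t\pm\tau))-\Phi_t(x(t))\big]dt=\int(\Phi_{t\mp\tau}-\Phi_t)(x(t))\,dt .$$

Write the increments of $v$ as integrals of $w\psi$ and apply Fubini's theorem. With $S_\tau w=we^W$ and $S_{-\tau}w=we^{-W_+}$, this yields

$$\begin{aligned}Q_+&=\int\psi w\big[(e^W-1-W)+(W-W_+)\big]dt,\\Q_-&=\int\psi w\big[(e^{-W_+}-1+W_+)+(W-W_+)\big]dt .\end{aligned}$$

We estimate the three kinds of terms. Firstly, $w(e^W-1-W)\le(S_\tau w)\min(1,W^2)$ and $p\le2S_\tau p+2d^2$. By (12),
$$0\le\int pw(e^W-1-W)\,dt\le2\Lambda+2D^2\le20D^2 .$$
Secondly,
$$0\le\int pw(e^{-W_+}-1+W_+)\,dt\le\Lambda\le9D^2 .$$
Thirdly, $W_+(t)-W(t)=\int_t^{t+\tau}(p-S_\tau p)$ and $\int_{s-\tau}^spw=\rho(s)$. By Fubini's theorem, (11) and (12),
$$\int pw|W_+-W|\,dt\le\int\rho\,|p-S_\tau p|\,ds\le2D\sqrt\Lambda+D^2\le7D^2 .$$
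Since $\psi\le p/2$, it follows that $|Q_\pm|\le14D^2$.

For $\sigma=\pm1$ we have $\Phi_t(x(t\pm\tau))=\Phi_t(\sigma x(t\pm\tau))$. Taylor's formula at $x(t)$ therefore gives

$$|\langle x-\sigma S_{\mp\tau}x,\Gamma_3x\rangle|\le|Q_\pm|+\tfrac12\|x-\sigma S_\tau x\|^2\le15\|x-\sigma S_\tau x\|^2.\tag{13}$$

Together with (2), this shows that $1+\Gamma_3/30\in\bar{\mathbf\Delta}_\infty$.

For a constant input $c\in(\pi,2\pi)$,
$$\Gamma_3x=(1-w)\,\frac{2(1-\cos c)}{c}+w\sin c$$
is strictly increasing in time. A graph $\partial f$ is multivalued at only countably many points, so the operator is not essentially static. ∎

The table summarises this section for time-invariant operators.

| Assumption | Members of $\mathbf\Delta_\beta$, $\beta<\infty$ | Members of $\mathbf\Delta_\infty$ |
|---|---|---|
| Memory $\ell<\beta$ | essentially static | essentially static |
| Fading memory | can have memory | essentially static |
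| Analytic, forward complete, Hurwitz linearisation | static on bounded inputs | static on bounded inputs |
| Analytic and forward complete only | can have memory | can have memory |

## 4 Extensions to Slope-Restricted Uncertainty

Let $0\le a<b<\infty$. For $y=\Delta x$, put $\bar x=x-y/b$ and $\bar y=y-ax$. Following [6], a passive operator belongs to $\mathbf\Delta_\beta^{[a,b]}$ if

$$\langle\bar x-\sigma S_{-\tau}\bar x,\bar y\rangle\ge0\qquad\text{for all }x\in\mathcal L_2[0,\infty),\ 1/\beta<|\tau|<\beta,\tag{14}$$

with $\sigma=1$. It belongs to $\bar{\mathbf\Delta}_\beta^{[a,b]}$ if (14) holds for both $\sigma=\pm1$.

### 4.1 Memory under slope restrictions

**Lemma 12.** *If $\Delta\in\mathbf\Delta_\beta^{[a,b]}$, then $\Delta-a$, $b-\Delta$ and $\Delta$ satisfy $\mathrm{ZF}(\tau)$ for $1/\beta<|\tau|<\beta$.*

*Proof.* Write $[u,v]_\tau=\langle u-S_{-\tau}u,v\rangle$. Then $[u,u]_\tau\ge0$ and $[u,v]_\tau=[v,u]_{-\tau}$. Since $(1-a/b)x=\bar x+\bar y/b$,

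$$\begin{aligned}(1-a/b)[x,\bar y]_\tau&=[\bar x,\bar y]_\tau+b^{-1}[\bar y,\bar y]_\tau\ge0,\\(1-a/b)[x,\bar x]_\tau&=[\bar x,\bar x]_\tau+b^{-1}[\bar x,\bar y]_{-\tau}\ge0 .\end{aligned}$$

These are the first two claims. The third follows from $[x,y]_\tau=[x,\bar y]_\tau+a[x,x]_\tau$. ∎

The rigidity results of Section 3 thus apply to these classes. A finite upper slope also removes the distinction between static and essentially static.

**Theorem 13.** *Let $0\le a<b<\infty$.*

*(i) Let $\Delta\in\mathbf\Delta_\beta^{[a,b]}$ be time-invariant. Suppose that it has memory $\ell<\beta$, or that $\beta=\infty$ and it has fading memory. Then $\Delta$ is a static nonlinearity with slope in $[a,b]$.*

*(ii) Let $\Delta\in\mathbf\Delta_\beta^{[a,b]}$, with $\beta<\infty$, be time-invariant with memory kernel $m$. Then its characteristic $\phi$ has slope in $[a,b]$, and $\|\Delta-\phi\|\le4\,m[\beta/2,\infty)$.*

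*(iii) Let $c\in(a,b)$ and $\beta<\infty$. For all sufficiently small $\epsilon>0$, the operators $c+\epsilon\Gamma_1$ and $c+\epsilon\Gamma_2$ belong to $\bar{\mathbf\Delta}_\beta^{[a,b]}$, and $c+\epsilon\Gamma_3$ belongs to $\bar{\mathbf\Delta}_\infty^{[a,b]}$. None of them is static.*

*Proof.* (i) By Lemma 12, together with Lemma 6 or Theorem 5, both $\Delta-a$ and $b-\Delta$ are essentially static. Let $f_1$ and $f_2$ be the corresponding convex functions. The response to a constant input $c$ provides a number $\phi(c)$ with $\phi(c)-ac\in\partial f_1(c)$ and $bc-\phi(c)\in\partial f_2(c)$. Hence $\phi$ has slope in $[a,b]$. The graph $\partial f_1$ then has a continuous selection, so it is single-valued and $\Delta=\phi$.

(ii) Apply Theorem 8 to $\Delta-a$ and $b-\Delta$, and let $\tau\uparrow\beta$. These operators have kernels that differ from $m$ only by an atom at $0$.

(iii) Let $e=\Gamma_ix$ and $X=\|x-\sigma S_\tau x\|$, with $\tau>0$ in the relevant range. We claim that, for a constant $C$,

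$$|\langle x-\sigma S_{\pm\tau}x,e\rangle|\le CX^2,\qquad\|e-\sigma S_\tau e\|\le CX.\tag{15}$$

For $i=1,2$, both bounds follow from (9). For $i=3$, the first is (13). For the second, write
$$e(t)-\sigma e(t-\tau)=\big[\Phi_t'(x(t))-\Phi_t'(\sigma x(t-\tau))\big]+\sigma(\Phi_t'-\Phi_{t-\tau}')(x(t-\tau)).$$
The bracket has norm at most $X$. The last term is bounded by $2\rho S_\tau|x|$, whose norm is at most $6X$ by (12).

Now substitute $\bar x=(1-c/b)x-\epsilon e/b$ and $\bar y=(c-a)x+\epsilon e$ into (14). By (2) and (15), the left side is at least
$$\big[\tfrac12(1-c/b)(c-a)-O(\epsilon)\big]X^2,$$
uniformly in $x$, $\tau$ and $\sigma$. Passivity holds once $\epsilon\|\Gamma_i\|\le c$. The inputs used in Section 3 show that no $\Gamma_i$ is static. ∎

### 4.2 Robust stability

Let $G\in\mathcal{RH}_\infty$, and let $[G,\Delta]$ denote the loop $u_1=d_1+\Delta u_2$, $u_2=d_2+Gu_1$. The loop is well-posed if it defines a causal map $d\mapsto u$ on $\mathcal L_{2e}[0,\infty)$. It is stable if, in addition, the gain $\|[G,\Delta]\|$ of that map is finite.

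**Corollary 14.** *Suppose that $[G,\phi]$ is stable with gain at most $\gamma$ for every static $\phi$ with $\phi(0)=0$ and slope in $[a,b]$. Let $\Delta\in\mathbf\Delta_\beta^{[a,b]}$, with $\beta<\infty$, be time-invariant with memory kernel $m$. If $[G,\Delta]$ is well-posed and $\kappa:=4\,m[\beta/2,\infty)<1/\gamma$, then*

$$\|[G,\Delta]\|\le\frac{\gamma}{1-\gamma\kappa}.$$

*Proof.* Let $\phi$ be the characteristic of $\Delta$. A solution of $[G,\Delta]$ solves $[G,\phi]$ with $d_1$ replaced by $d_1+(\Delta-\phi)u_2$. By Theorem 13(ii) and causality, $\|P_Tu\|\le\gamma(\|P_Td\|+\kappa\|P_Tu\|)$. ∎

For a fixed kernel $m$, the condition on $\kappa$ holds for all large $\beta$. Uniform stability over the static class then implies uniform stability over the well-posed time-invariant members of $\mathbf\Delta_\beta^{[a,b]}$ with that kernel. No multiplier is needed for this implication.

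## 5 Conclusion

The Zames–Falb inequalities restrict memory as well as slope. For time-invariant operators, and up to the choice of output at jumps, the full family excludes fading memory, while the shifts defining $\mathbf\Delta_\beta$ exclude memory $\ell$ exactly when $\ell<\beta$. One positive shift excludes memory from forward complete analytic systems with a Hurwitz linearisation. Permanent memory, in contrast, is compatible with all the inequalities.

We have not treated time-varying members, nor classified the members with permanent memory. It also remains open whether, when all the shifts of $\mathbf\Delta_\beta$ are used, an estimate like that of Theorem 8 holds with the tail of the kernel starting close to $\beta$ rather than at $\beta/2$.
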